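# On the Optimal Order of Constrained Optimization Methods that Know the Hessian Only on the Tangent Space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how fast a deterministic method for equality constrained optimization can converge locally if each iteration evaluates the functions and their gradients at one point, learns the Hessian of the Lagrangian there only on the tangent space, and evaluates the functions at $p$ further points. The method may use everything it has computed before. For problems with bounded third derivatives that satisfy the usual regularity and second order conditions, the best worst-case R-order valid in all dimensions is $\sqrt2$ if $p=0$, $\sqrt3$ if $p=1$, and $2$ if $p\ge2$. In particular, the order $\frac12(1+\sqrt5)$ that Byrd proved for the Coleman-Conn method can be raised to $\sqrt3$ with the same number of evaluations. The golden ratio is optimal when $p=0$ and the reduced Hessians of the objective and of each constraint are given separately. We find the exact exponent of the optimal worst-case error after $T$ iterations from a nearby feasible point, provided the numbers of constraints and of degrees of freedom both exceed $(p+2)(T+1)$. Finally, we show that in a fixed dimension the three orders below $2$ can be exceeded, but only by an amount exponentially small in the lesser of these two numbers.

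## 1. Introduction

This paper concerns the speed attainable by any algorithm for constrained optimization whose second derivative information is confined to the tangent space of the constraints. The problem is

$$\underset{x\in R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c$ has $t<n$ components. We write $m=n-t$, $\mu=\min(m,t)$ and $L=f+\lambda^Tc$. The columns of $A(x)$ are the constraint gradients, and $P(x)$ is the orthogonal projector onto the null space of $A(x)^T$. A subscript $k$ denotes evaluation at $x_k$, and a subscript $*$ evaluation at the solution. The columns of $Z_k$ are an orthonormal basis of the null space, and $R_k=A_k(A_k^TA_k)^{-1}$.

A standard algorithm of this kind is that of Coleman and Conn [1982]. With exact second derivatives its local form is as follows.

**Algorithm 1.** Given $x_k$, let $\lambda_k=-R_k^T\nabla f(x_k)$ and

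$$M_k=Z_k^T\nabla^2L(x_k,\lambda_k)Z_k,\qquad h_k=-Z_kM_k^{-1}Z_k^T\nabla f(x_k), \tag{1.2}$$

$$x_{k+1}=x_k+h_k-R_kc(x_k+h_k).$$

Unlike Newton's method, this algorithm does not use the cross term $Z_k^T\nabla^2L\,R_k$. Methods that neglect this term converge two-step superlinearly [Powell 1978, Coleman and Conn 1982, Nocedal and Overton 1985], and their iterates need not converge one-step superlinearly [Byrd 1985, Yuan 1985].

Byrd [1984] showed that the intermediate points $x_k+h_k$ do converge one-step superlinearly, and that Algorithm 1 has R-order at least $\frac12(1+\sqrt5)$. He noted that a second evaluation of the constraint gradients would give order $2$. He also doubted that his results could be obtained without the constraint value at $x_k+h_k$, and left open whether two-step convergence really makes these methods slower. To settle such matters one must separate the defects of a particular algorithm from the limits of its information.

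We therefore consider all methods of the following form. The starting point is $x_0=0$, and in iteration $k=0,1,\dots$ the method does four things.

1. It receives $f$, $c$, $\nabla f$ and $A$ at $x_k$.
2. It chooses $\lambda_k$ and receives $P_k\nabla^2L(x_k,\lambda_k)P_k$. We call this *combined* information. With *separate* information it receives instead $P_k\nabla^2f(x_k)P_k$ and all the matrices $P_k\nabla^2c^i(x_k)P_k$.
3. It evaluates $f$ and $c$ at up to $p$ extra points, one after another.
4. It names $x_{k+1}$ and an estimate $\hat x_{k+1}$ of the solution. These may differ.

Each choice may be any deterministic function of all previous answers and of the constants defining the problem class. Storage and arithmetic are unlimited. Thus the model includes methods that estimate the cross term from the gradients at earlier iterates.

There are four cases. In each we define a number $\tau$ and integers $\ell_k$, starting from $\ell_0=1$ and $\ell_1=2$.

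| Case | Information | $\ell_{k+1}$ | $\ell_0,\ell_1,\dots$ | $\tau$ |
|---|---|---|---|---|
| I | combined, $p=0$ | $2\ell_{k-1}$ | $1,2,2,4,4,8,\dots$ | $\sqrt2$ |
| II | combined, $p=1$ | $3\ell_{k-1}$ | $1,2,3,6,9,18,\dots$ | $\sqrt3$ |
| III | separate, $p=0$ | $\ell_k+\ell_{k-1}$ | $1,2,3,5,8,13,\dots$ | $\frac12(1+\sqrt5)$ |
| IV | combined, $p\ge2$, or separate, $p\ge1$ | $2\ell_k$ | $1,2,4,8,16,32,\dots$ | $2$ |

Our main result holds under the assumptions listed in Section 2. Suppose the start is feasible and within a small distance $\varepsilon$ of the solution, and that $\mu>(p+2)(T+1)$. Then the least possible worst-case error after $T$ iterations lies between $(C_0\varepsilon)^{\ell_T}$ and $(C_1\varepsilon)^{\ell_T}$, where $C_0$ and $C_1$ depend on neither $T$ nor the dimension. We also show that the best R-order in a fixed dimension tends to $\tau$ as $\mu\to\infty$.

The maximal order permitted by given information is a classical subject for nonlinear equations [Brent, Winograd and Wolfe 1973, Woźniakowski 1974]. Colbrook [2026] recently proved the Kung-Traub conjecture for scalar equations. We use the resisting oracle of Nemirovsky and Yudin [1983], in which new directions are chosen orthogonal to the points already examined. Arjevani, Shamir and Shiff [2019] applied this device to unconstrained second order methods and obtained a doubly exponential lower bound on the error. Zhang, Chen, Liu and Zhang [2026] applied it when full Hessians are evaluated only occasionally. The barrier $2$ in Case IV is of this familiar kind. To our knowledge the lower bounds in Cases I-III are new, and they are the principal contribution of the paper.

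In Section 2 we give methods that attain the orders in the table, one of which has order $\sqrt3$ at the cost of Algorithm 1. In Section 3 we prove the lower bound. In Section 4 we treat problems of fixed dimension.

## 2. Convergence of Methods with Vertical Corrections

Norms are Euclidean, or the induced norms of multilinear maps. Fix $\Gamma\ge2$. For $0<\varepsilon\le1$, let $\mathcal P(\varepsilon)$ be the class of problems (1.1), each with a local minimizer $x_*$ and multiplier $\lambda_*$, that satisfy the following.

**Assumptions**

1. The functions $f$ and $c$ are of class $C^3$. Their derivatives of orders one to three are bounded by $\Gamma$ on the unit ball about $x_*$.
2. The smallest singular value of $A_*$ is at least $1/\Gamma$.
3. If $A_*^Td=0$, then $d^T\nabla^2L(x_*,\lambda_*)d\ge\|d\|^2/\Gamma$.
4. The point $x_0=0$ is feasible, and $\|x_*\|\le\varepsilon$.

In this section all constants depend only on $\Gamma$. The algorithm below is assembled from known steps. Its vertical corrections are the second order corrections of Mayne and Polak [1982], which also appear in Algorithm 3 of Byrd [1984].

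**Algorithm 2.** Given $x_k$, compute $h_k$ as in Algorithm 1. Let

$$\tilde c_k=\begin{cases}c(x_k)&\text{with combined information,}\\ c(x_k)+\frac12c''(x_k)[h_k,h_k]&\text{with separate information,}\end{cases}$$

$$z_k^0=x_k+h_k-R_k\tilde c_k,\qquad z_k^{i+1}=z_k^i-R_kc(z_k^i),\qquad x_{k+1}=\hat x_{k+1}=z_k^p.$$

In Case IV we use only two corrections with combined information and one with separate information, so we may assume $p\le2$. Put $e_k=\|x_k-x_*\|$ and $\nu_k=\|c(x_k)\|$.

**Lemma 2.1.** If $e_k$ is sufficiently small, then $e_{k+1}=O(\nu_k+e_k^2)$. Moreover,

$$\nu_{k+1}=O(e_k^{p+2})\qquad\text{or}\qquad \nu_{k+1}=O\big(e_k^{p+1}(\nu_k+e_k^2)\big),$$

according as the information is combined or separate.

*Proof.* Let $W_k=\nabla^2L(x_k,\lambda_k)$. The differences $\lambda_k-\lambda_*$, $P_k-P_*$ and $W_k-W_*$ are $O(e_k)$, and $R_k$ and $M_k^{-1}$ are bounded. By Taylor's theorem,

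$$(I-P_k)(x_k-x_*)=R_kc(x_k)+O(e_k^2). \tag{2.1}$$

Since $Z_k^T\nabla f(x_k)=Z_k^T\nabla L(x_k,\lambda_*)$, we also have

$$Z_k^T\nabla f(x_k)=M_kZ_k^T(x_k-x_*)+Z_k^TW_kR_kc(x_k)+O(e_k^2). \tag{2.2}$$

Hence $h_k=-P_k(x_k-x_*)+O(\nu_k+e_k^2)$, and (2.1) gives $z_k^0-x_*=O(\nu_k+e_k^2)$. As $\nu_k=O(e_k)$, we have $h_k=O(e_k)$.

The rest of the proof uses only this last bound on $h_k$ and the equation $A_k^Th_k=0$. With $d=z_k^0-x_k=O(e_k)$,

$$c(z_k^0)=c(x_k)-\tilde c_k+\tfrac12c''(x_k)[d,d]+O(e_k^3).$$

This is $O(e_k^2)$. With separate information it is $O(e_k(\nu_k+e_k^2))$, because $d-h_k=O(\nu_k+e_k^2)$. Finally,

$$c(z_k^{i+1})=c(z_k^i)-(A_k+O(e_k))^TR_kc(z_k^i)=O(e_k\|c(z_k^i)\|),$$

and each correction has length $O(e_k^2)$. ■

**Theorem 2.2.** There is a constant $C_1$ such that, for all sufficiently small $\varepsilon$ and every problem in $\mathcal P(\varepsilon)$, Algorithm 2 satisfies

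$$\|x_k-x_*\|\le(C_1\varepsilon)^{\ell_k}\qquad(k\ge0).$$

Its R-order is thus at least $\tau$. The statement about the R-order holds also if $x_0$ is not feasible.

*Proof.* Let $\xi_0=\varepsilon$ and $\xi_{k+1}=\nu_k+e_k^2$, so that $\xi_1\le\varepsilon^2$. As long as the errors remain small, Lemma 2.1 gives a constant $C\ge1$ with $e_k\le C\xi_k$ and, for $k\ge1$,

$$\xi_{k+1}\le C(\xi_k^2+\xi_{k-1}^{p+2})\qquad\text{or}\qquad\xi_{k+1}\le C(\xi_k^2+\xi_{k-1}^{p+1}\xi_k).$$

The numbers $\bar\xi_k=2C\xi_k$ therefore satisfy $\bar\xi_1\le\bar\xi_0^2$ and

$$\bar\xi_{k+1}\le\max(\bar\xi_k^2,\ \bar\xi_{k-1}^{p+2})\qquad\text{or}\qquad\bar\xi_{k+1}\le\max(\bar\xi_k^2,\ \bar\xi_{k-1}^{p+1}\bar\xi_k). \tag{2.3}$$

In every case $\ell_{k+1}\le2\ell_k$. Induction now gives $\bar\xi_k\le(2C\varepsilon)^{\ell_k}$, and in particular the errors do remain small. The R-order follows from $\ell_k\ge\tau^k$.

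If $x_0$ is infeasible, then $\xi_1=O(\varepsilon)$ and $\xi_2=O(\varepsilon^2)$, and the same induction starts one step later. ■

In Case II, Algorithm 2 uses two constraint values per iteration, while Algorithm 1 needs only one. The difference can be removed, since the new Jacobian predicts $c(x_k)$ well enough.

**Theorem 2.3.** In Case II, Theorem 2.2 remains true if for $k\ge1$ we take

$$\tilde c_k=c(z_{k-1}^0)+A_k^T(x_k-z_{k-1}^0).$$

After the first iteration, this method evaluates the constraints, the gradients and the reduced Hessian once each per iteration. Its R-order is at least $\sqrt3$.

*Proof.* For $k\ge1$ redefine $e_k$ as $\|x_k-x_*\|+\|x_k-z_{k-1}^0\|$. Then $\tilde c_k=c(x_k)+O(e_k^2)$, so $z_k^0$ and $c(z_k^0)$ change by only $O(e_k^2)$. The estimates in the proof of Lemma 2.1 are unaffected. They include $\|x_{k+1}-z_k^0\|=O(e_k^2)$, so the lemma holds with the new $e_k$. The proof of Theorem 2.2 then applies. ■

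## 3. A Lower Bound for Arbitrary Methods

Equation (2.2) suggests why these orders cannot be improved. At an infeasible point, the reduced gradient is the sum of a term due to the tangential error and a term due to the infeasibility. We shall bend the constraints so that the method cannot avoid infeasibility, and then move the solution in such a way that the changes in the two terms cancel. Both modifications must preserve every answer already given.

Write $x=(x',x'')\in R^m\times R^t$, and let $f^\circ=\frac12\|x'\|^2$ and $c^\circ=x''$. Let $|g|_3$ be the largest of the suprema over $R^n$ of $\|D^ig\|$, $0\le i\le3$. A $C^3$ problem is *admissible* if

$$|f-f^\circ|_3+|c-c^\circ|_3\le 1/20.$$

For $\zeta=(x,\lambda)$, put $\Phi(\zeta)=(\nabla L(x,\lambda),c(x))$ and $J\zeta=(x',\lambda,x'')$.

**Lemma 3.1.** An admissible problem has exactly one Kuhn-Tucker pair $\zeta_*$. The point $x_*$ is its global minimizer, $\|\zeta_*\|\le1/10$, and Assumptions 1-3 hold. For every $\zeta$ with $\|\lambda\|\le1$,

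$$\|\zeta_*-\zeta+J\Phi(\zeta)\|\le\tfrac19\|\Phi(\zeta)\|. \tag{3.1}$$

*Proof.* The matrix $J$ is orthogonal and $J^2=I$. Write $\Phi(\zeta)=J\zeta+E(\zeta)$. On the set $\|\lambda\|\le1$, both $E$ and its derivative are bounded by $1/10$. Thus $-JE$ is a contraction of this set into itself, with a unique fixed point $\zeta_*$. Stationarity in $x''$ implies $\|\lambda\|\le(1+\|\lambda\|)/20$, so every Kuhn-Tucker pair lies in the set.

The singular values of $A(x)$ are at least $19/20$ everywhere, and $f$ is coercive on the feasible set. Hence a global minimizer exists and equals $x_*$. If $A_*^Td=0$, then $\|d''\|\le\|d\|/20$, so $d^TW_*d\ge(1-\frac1{400}-\frac1{20})\|d\|^2$. Assumption 1 is immediate.

Finally, $\zeta_*-\zeta+J\Phi(\zeta)=J(E(\zeta)-E(\zeta_*))$ has norm at most $\|\zeta_*-\zeta\|/10$. This gives $\|\zeta_*-\zeta\|\le\frac{10}9\|\Phi(\zeta)\|$, and then (3.1). ■

Call a scalar function $\varphi$ *silent* at $x$ if $\varphi(x)=0$ and $P(x)\nabla\varphi(x)=0$. For example, $a^Tc$ plus a constant is silent wherever it vanishes.

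**Lemma 3.2.** Let $u$, $\varphi$ and $\psi$ be $C^2$ functions, with $u(x)=0$ and $\varphi$ silent at $x$. Then $g=\psi u\varphi$ satisfies $g(x)=0$, $\nabla g(x)=0$ and $P(x)\nabla^2g(x)P(x)=0$.

*Proof.* Two factors vanish at $x$, so $g$ and $\nabla g$ vanish there, and $\nabla^2g=\psi(\nabla u\nabla\varphi^T+\nabla\varphi\nabla u^T)$ at $x$. ■

We next describe the error sequences that can be forced on a method. Fix an integer $N\ge2$. Give the index $0$ type IV, and give each index $k\ge1$ a type, subject to these rules.

- Type I requires combined information and no extra point in iteration $k-1$.
- Type II requires combined information and at most one extra point in iteration $k-1$.
- Type III requires that there be no extra point in iteration $k-1$.
- Type IV is always allowed.

In each of Cases I-IV, all $k\ge1$ may be given the type of the same name.

For a constant $\kappa>0$ and a positive sequence $\delta_k$, with $\delta_k=1$ for $k<0$, define

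$$\kappa_k=2^{-k}\kappa,\qquad\rho_k=\tfrac12\delta_{k-N},\qquad\gamma_k=\kappa_k\rho_k.$$

We require, for all $k\ge0$,

$$\delta_k\le\kappa\delta_{k-1},\qquad
\delta_{k+1}\le\begin{cases}\gamma_{k+1}^3\delta_{k-1}^2&k\text{ of type I,}\\ \gamma_{k+1}^3\delta_{k-1}^3&k\text{ of type II,}\\ \gamma_{k+1}^3\delta_{k-1}\delta_k&k\text{ of type III,}\\ \kappa_{k+1}\delta_k^2&k\text{ of type IV.}\end{cases} \tag{3.2}$$

**Lemma 3.3.** There is an absolute constant $0<\kappa<1/100$ with the following property. Suppose $\mu>(p+2)N$ and (3.2) holds. Then for every method compatible with the types there is an admissible problem, with $c(0)=0$ and $\|x_*\|\le2\delta_0$, on which

$$\|\hat x_k-x_*\|\ge\delta_k/2\qquad\text{for all }k\ge1.$$

*Proof.* In this proof $O(\cdot)$ hides only absolute constants. Fix a smooth function $\chi$ of $\|x\|^2$ that equals $1$ for $\|x\|\le1/2$ and $0$ for $\|x\|\ge3/4$. The *bump* with center $y$ and radius $s$ is $\chi((x-y)/s)$. Its *core* is the ball of radius $s/2$ about $y$. Its $i$th derivative is $O(s^{-i})$, uniformly in $n$.

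We build the problem while the method runs, answering each request from the current problem. Stage $k$ consists of the changes made after the derivatives at $x_{k-1}$ are supplied and before anything is supplied at $x_k$. Let $\bar x_k$ be the solution at the end of stage $k$. Let $S_0=\{x_0\}$, and for $k\ge1$ let $S_k$ consist of $x_k$, $\hat x_k$ and the extra points of iteration $k-1$. Conditions on points with negative indices are void.

We maintain three properties.

**(a)** The changes in stage $k$ alter no earlier answer, and their norms $|\cdot|_3$ are $O(\kappa_k)$. For $k\ge1$, the solution stays within $\delta_{k-1}/100$ of $\bar x_{k-1}$ throughout the stage.

**(b)** There is an affine function $u_k$ with unit gradient that vanishes on $S_j$ for $k-N<j\le k$ and satisfies $|u_k(\bar x_k)-\delta_k|\le\delta_k/9$.

**(c)** There is a function

$$\varphi_k=a_k^Tc+\delta_{k+1}\beta_k,\qquad\|a_k\|\le5\gamma_{k+1},$$

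that is silent at $x_j$ for $k-N<j\le k$. Here $\beta_k$ is a bump whose core contains the ball of radius $\delta_k/8$ about $\bar x_k$, and whose radius $s_k$ satisfies

$$\delta_{k+1}\le64\kappa_{k+1}\min(s_k,\rho_{k+1})^2. \tag{3.3}$$

For small $\kappa$, property (a) keeps every problem admissible. It also gives $\|\bar x_i-\bar x_j\|\le\delta_j/50$ for $i\ge j$. With (b), this yields

$$\|x-\bar x_i\|\ge\left(\tfrac89-\tfrac1{50}\right)\delta_j>\delta_j/2\qquad(x\in S_j,\ i\ge j). \tag{3.4}$$

*Stage 0.* Let $u_0$ be the first coordinate of $x'$, and take $f=f^\circ-\delta_0u_0\chi$ and $c=c^\circ$. Applying (3.1) at $\zeta=0$ gives (b) and $\|\bar x_0\|\le\frac{10}9\delta_0$. Let $a_0=0$, and let $\beta_0$ have center $\bar x_0$ and radius $\delta_0/2$. Then (c) follows from (3.2) and (3.4).

*Stage $k\ge1$.* Write $u=u_{k-1}$, $\varphi=\varphi_{k-1}$ and $\gamma=\gamma_k$. Let $\psi$ be the bump with center $\bar x_{k-1}$ and radius $\rho_k$. Its core contains the ball of radius $\delta_{k-1}/4$ about $\bar x_{k-1}$.

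Call $j$ *recent* if $k-N<j<k$. Let $V\subset R^t$ be spanned by $a_{k-1}$, the vectors $c(x_j)$ with $j$ recent, and, if the information is combined, the vectors $\lambda_j$ with $j$ recent. Thus $\dim V\le2N-1$.

*Step 1: change the constraints.* For types I and III, wait until $x_k$ is named. Choose a unit vector $b$ orthogonal to $V$ and to $c(x_k)$. Subtract from $c$ the function

$$\gamma\psi u^2b\quad\text{(type I)},\qquad\qquad\psi u\varphi\,b\quad\text{(type III)}.$$

For type II there are two changes. When the extra point $z$ is named, choose a unit vector $b'$ orthogonal to $V$ and to $c(z)$. (If there is no extra point, use $z=x_k$.) Let $\omega=b'^Tc$, formed with the present function $c$. Subtract $\gamma\psi u^2b'$ from $c$, and then answer the request at $z$. When $x_k$ is named, choose a unit vector $b$ orthogonal to $V$, $b'$ and $c(x_k)$, and subtract $\gamma\psi u\omega\,b$ from $c$.

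For type IV, leave $c$ unchanged.

The required vectors exist because $t>(p+2)N$; type II will be used only when $p\ge1$. They are orthogonal to $a_{k-1}$, so the function $\varphi$ is unaffected.

*Step 2: move the solution.* When all of $S_k$ has been named and Step 1 is complete, let $y$ be the current solution. The sets $S_j$ with $k-N<j\le k$ contain at most $(p+2)N<m$ points. Choose a unit vector $\alpha\in R^m\times\{0\}$ such that $u_k(x)=\alpha^T(x-y)$ vanishes at all of them. Subtract $\psi u_k\varphi$ from $f$.

*The earlier answers are preserved.* By (3.4), $\psi$ vanishes near $S_j$ for $j\le k-N$. Now let $j$ be recent. Every change vanishes on $S_j$, since $u$ and $u_k$ do.

At $x_j$, Lemma 3.2 shows that $\psi u\varphi\,b$ and $\psi u_k\varphi$ have zero first derivatives and zero reduced Hessians. The changes of types I and II also have zero first derivatives there, because $u(x_j)=\omega(x_j)=0$. They do not change $L(\cdot,\lambda_j)$ at all, since $b$ and $b'$ are orthogonal to $\lambda_j$.

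There remain the extra points of iteration $k-1$. The second change of type II vanishes at $z$ because $\omega(z)=0$. The change in $f$ vanishes at all these points because $u_k$ does.

*The changes are small.* We estimate them one at a time, assuming that the preceding problem is admissible and has its solution within $\delta_{k-1}/100$ of $\bar x_{k-1}$.

On the support of $\psi$, the functions $u$, $u_k$, $\omega$ and $c$ have $i$th derivatives $O(\rho_k^{1-i})$ for $0\le i\le3$. By the product rule, $\psi$ times two of them has norm $O(1/\rho_k)$. Each such product occurs with a coefficient $O(\gamma)$, and so contributes $O(\kappa_k)$.

The other terms are $\delta_k\psi\beta_{k-1}$ times $u$ or $u_k$. Put $s=\min(s_{k-1},\rho_k)$, so that $s\ge\delta_{k-1}/4$. Both bumps contain $\bar x_{k-1}$ in their cores, so $u$ and $u_k$ are $O(s)$ on the common support. These terms therefore have norm $O(\delta_k/s^2)$, which is $O(\kappa_k)$ by (3.3).

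Near the current solution, $\psi=\beta_{k-1}=1$. At that solution, $u$, $u_k$ and $\omega$ are $O(\delta_{k-1})$, while $\varphi=\delta_k$ and $\nabla\varphi=O(\gamma)$. Each change thus has value and first derivative $O(\kappa\delta_{k-1})$ there. By (3.1), it moves the solution by $O(\kappa\delta_{k-1})$. There are at most three changes, so (a) holds if $\kappa$ is small enough.

After Step 2, the value of $\Phi$ at the preceding Kuhn-Tucker pair is exactly $(-\delta_k\alpha,0)$. This vector is fixed by $J$, so (3.1) gives (b).

*Step 3: find the next silent function.* For type IV, take $a_k=0$ and let $\beta_k$ have center $\bar x_k$ and radius $\delta_k/2$. Property (c) follows as in stage 0.

For the other types, suppose first that $\|x_k-\bar x_{k-1}\|\ge\delta_{k-1}/8$. Take $a_k=0$, and let $\beta_k$ have center $\bar x_{k-1}$ and radius $\delta_{k-1}/8$. By (3.4), $\varphi_k$ vanishes near all of $x_0,\dots,x_k$.

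Suppose instead that $\|x_k-\bar x_{k-1}\|<\delta_{k-1}/8$. Then $\psi=\beta_{k-1}=1$ near $x_k$, and $r=u(x_k)$ lies between $\frac34\delta_{k-1}$ and $\frac54\delta_{k-1}$. The new constraints satisfy

$$\begin{aligned}
b^Tc(x_k)&=-\gamma r^2&&\text{(type I)},\\
(b+\gamma rb')^Tc(x_k)&=-\gamma r\omega(x_k)+\gamma r\big(\omega(x_k)-\gamma r^2\big)=-\gamma^2r^3&&\text{(type II)},\\
(b+ra_{k-1})^Tc(x_k)&=-r\varphi(x_k)+r\big(\varphi(x_k)-\delta_k\big)=-r\delta_k&&\text{(type III)}.
\end{aligned}$$

These identities express the infeasibility that the method cannot avoid. Define, respectively,

$$a_k=\frac{\delta_{k+1}}{\gamma r^2}\,b,\qquad a_k=\frac{\delta_{k+1}}{\gamma^2r^3}(b+\gamma rb'),\qquad a_k=\frac{\delta_{k+1}}{r\delta_k}(b+ra_{k-1}).$$

For types I and II, let $\beta_k$ have center $\bar x_{k-1}$ and radius $\delta_{k-1}/2$. For type III, let $\beta_k=\beta_{k-1}$.

In each case $a_k^Tc(x_k)=-\delta_{k+1}$ and $\beta_k=1$ near $x_k$, so $\varphi_k$ is silent at $x_k$. Now let $j$ be recent. For types I and II, $a_k^Tc(x_j)=0$ and $\beta_k$ vanishes near $x_j$. For type III, $\varphi_k$ is a multiple of $b^Tc+r\varphi$, and both terms are silent at $x_j$. Thus $\varphi_k$ is silent at $x_j$ as well.

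The vectors $b+\gamma rb'$ and $b+ra_{k-1}$ have norm at most $2$, and $\gamma_{k+1}\le\gamma\le1$. Hence (3.2) gives

$$\|a_k\|\le2(4/3)^3\gamma_{k+1}<5\gamma_{k+1}.$$

In both alternatives, the core of $\beta_k$ contains the ball of radius $\delta_{k-1}/16$ about $\bar x_{k-1}$, and therefore the ball required in (c). Also $\min(s_k,\rho_{k+1})\ge\delta_{k-1}/8$ because $N\ge2$, while (3.2) gives $\delta_{k+1}\le\kappa_{k+1}\delta_{k-1}^2$. This proves (3.3) and completes the induction.

*The limit.* By (a), the problems converge in $|\cdot|_3$ to an admissible problem that reproduces every answer, including $c(0)=0$. Since the method is deterministic, it generates the same points on this problem. By (3.1), $\bar x_k\to x_*$. Hence $\|x_*\|\le2\delta_0$, and (3.4) gives the error bound. ■

It remains to choose the sequence $\delta_k$.

**Theorem 3.4.** There is an absolute constant $C_0>0$ with the following property. In any of Cases I-IV, let $T\ge1$, $0<\varepsilon\le1$ and $\mu>(p+2)(T+1)$. For every deterministic method there is a problem in $\mathcal P(\varepsilon)$, having a unique Kuhn-Tucker pair, on which

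$$\|\hat x_k-x_*\|\ge(C_0\varepsilon)^{\ell_k}\qquad(1\le k\le T).$$

*Proof.* Take $N=T+1$, so that $\rho_k=1/2$ for $k\le T$. Choose an absolute constant $D$ with

$$\exp(-D(k+1))\le(2^{-k-2}\kappa)^3\qquad(k\ge0).$$

For $k\le T$, put $\delta_k=\varepsilon^{\ell_k}\exp(-\theta_k)$, where

$$\theta_0=D,\qquad\theta_k=G\tau^k-D(k+4)\quad(k\ge1).$$

Take the absolute constant $G$ so large that $\theta_0\le G-4D$, $\theta_1\ge3D$ and $\theta_{k+1}\ge\theta_k+D$ for all $k$.

The sequence $\tau^k$ satisfies the same recurrence as $\ell_k$. Direct substitution then shows that, for $k\ge1$, the number $\theta_{k+1}$ exceeds

$$2\theta_{k-1},\qquad3\theta_{k-1},\qquad\theta_{k-1}+\theta_k,\qquad2\theta_k$$

in the four cases respectively by at least $D(k+1)$. Thus $\delta_0,\dots,\delta_T$ satisfy their conditions in (3.2). Choose the later terms successively, small enough to satisfy the rest.

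Lemma 3.3 gives a problem with $\|x_*\|\le2\delta_0\le\varepsilon$, which lies in $\mathcal P(\varepsilon)$ by Lemma 3.1. Since $\theta_k\le G\ell_k$, the result holds with $C_0=\frac12\exp(-G)$. ■

Theorems 2.2 and 3.4 identify the optimal exponent at every step. In Case I it does not increase on every second iteration, whatever the method. In this worst-case sense, the two-step pattern is a property of the information, and the extra constraint value is essential, as Byrd suspected.

One might hope to gain by saving constraint evaluations for selected iterations. The same argument settles this question.

**Corollary 3.5.** Suppose the information is combined, and iteration $k$ may use a prescribed number $p_k\le p$ of extra points. Define $\ell_0=1$, $\ell_1=2$ and

$$\ell_{k+1}=\min\{2\ell_k,\ (p_{k-1}+2)\ell_{k-1}\}.$$

For fixed $T\ge2$ and $\mu>(p+2)(T+1)$, the least worst-case value of $\|\hat x_T-x_*\|$ on $\mathcal P(\varepsilon)$ is of exact order $\varepsilon^{\ell_T}$ as $\varepsilon\to0$. If $\bar p$ is the mean of $p_0,\dots,p_{T-2}$, then

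$$\ell_T\le2(\bar p+2)^{(T-1)/2}.$$

*Proof.* We have $\ell_{k-1}\le\ell_k\le2\ell_{k-1}$, so the first term attains the minimum whenever $p_{k-1}\ge2$. For the upper bound on the error, use $\min(p_k,2)$ corrections in iteration $k$ and apply (2.3).

For the lower bound, give $k$ type IV if the first term attains the minimum. Otherwise give it type I or II, according as $p_{k-1}$ is $0$ or $1$. With $N=T+1$, we can satisfy (3.2) by taking $\delta_k$, for $k\le T$, to be $\varepsilon^{\ell_k}$ times successively chosen constants. Now apply Lemma 3.3.

Finally, $\ell_T^2\le2\ell_T\ell_{T-1}\le4\prod_{k=0}^{T-2}(p_k+2)$, and the arithmetic-geometric mean inequality gives the last claim. ■

## 4. The Effect of Memory in a Fixed Dimension

In a fixed dimension, a method eventually has enough data to estimate the cross term. We now show that this raises the order, but only slightly when $\mu$ is large, because most of the data come from points relatively far from the solution.

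As in Ortega and Rheinboldt [1970], the R-order of a convergent sequence is the supremum of the $\sigma>1$ for which $\limsup\|\hat x_k-x_*\|^{1/\sigma^k}<1$, or $1$ if there are none. Let $\tau_*(m,t)$ be the supremum of the numbers $\sigma$ such that, for some $\varepsilon>0$, some method has R-order at least $\sigma$ on every problem of these dimensions in $\mathcal P(\varepsilon)$. By Theorem 2.2, $\tau_*(m,t)\ge\tau$.

**Theorem 4.1.** Let $N\ge2$ and $\mu>(p+2)N$. In Cases I-III,

$$\tau_*(m,t)\le\tau+4\tau^{-N}.$$

In Case IV, $\tau_*(m,t)=2$.

*Proof.* In Cases I-III, let $\sigma=\tau+4\tau^{-N}$, and let $w$ be $2$, $3$ or $1+\sigma$ respectively. Then $\sigma^2-w$ is at least $8\tau^{1-N}$ in the first two cases and at least $4\sqrt5\,\tau^{-N}$ in the third. Each of these exceeds $3\tau^{2-N}$, so

$$\sigma^2>w+3\sigma^{2-N}. \tag{4.1}$$

In Case IV, let $\sigma$ be any number greater than $2$.

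Given $\varepsilon$, put $\delta_0=\kappa\varepsilon$ and $\delta_k=\exp(-G\sigma^k)$ for $k\ge1$. For large $G$ we have $\delta_j\ge\exp(-G\sigma^j)$ for every integer $j$. In Cases I-III, the bound on $\delta_{k+1}$ in (3.2) is then, for $k\ge1$, at least

$$(2^{-k-2}\kappa)^3\exp\big(-G\sigma^{k-1}(w+3\sigma^{2-N})\big).$$

By (4.1), this exceeds $\delta_{k+1}$ for all $k\ge1$ if $G$ is large. The other conditions in (3.2), including those of Case IV, also hold for large $G$.

For any method, Lemma 3.3 now gives one problem in $\mathcal P(\varepsilon)$ with $\|\hat x_k-x_*\|\ge\frac12\exp(-G\sigma^k)$ for all $k\ge1$. The R-order on this problem is at most $\sigma$. ■

For example, take $N=5$ in Case II. With at least sixteen constraints and sixteen degrees of freedom, no method can guarantee quadratic convergence with one extra constraint evaluation per iteration. By Theorem 2.2, two such evaluations always suffice, without the second Jacobian considered by Byrd.

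The last theorem shows that an exponentially small excess is really present. Estimating the cross term from gradient differences is an established idea [Nocedal and Overton 1985, Coleman and Fenyes 1992, Biegler, Nocedal and Schmid 1995]. We add small displacements to the iterates to make the estimate uniformly accurate.

**Theorem 4.2.** In Cases I-III, for all $m,t\ge1$,

$$\tau_*(m,t)\ge\tau+2^{-\mu-4}.$$

*Proof.* Let $\eta=2^{-\mu-4}$, $\sigma=\tau+\eta$ and $q=\tau-3\eta$. One checks that

$$\sigma<2,\qquad\tfrac54<q<\tfrac74,\qquad q+\tfrac14\sigma^{-\mu}>\sigma, \tag{4.2}$$

and that $q\sigma$ is less than $2$, $3$ and $1+q$ in Cases I, II and III respectively.

Put $\delta_k=\delta^{\sigma^k}$ with $\delta$ small, and let $\varepsilon=\delta_{\mu+1}^2$. Constants may now depend on the dimension. All $o(\cdot)$ terms refer to $\delta\to0$, uniformly in $k$ and in the problem.

Let $g_k$ cycle through an orthonormal basis of the null space of $A_0^T$, and let $g_k'$ cycle through an orthonormal basis of $R^t$. We construct points $\hat x_k=x_k$, $k\ge1$, with

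$$\|x_k-x_*-\delta_kg_k\|\le\frac{\delta_k}{10n},\qquad\|c(x_k)-\delta_k^qg_k'\|\le\frac{\delta_k^q}{10n}. \tag{4.3}$$

This gives R-order at least $\sigma$. For $1\le k\le\mu+1$, take $x_k=\delta_kg_k+\delta_k^qR_0g_k'$. Then (4.3) holds by Taylor's theorem.

Let $k\ge\mu+1$, and suppose (4.3) holds up to $k$. We first estimate $K=P_*W_*R_*$. For $k-\mu\le j<k$, with the multipliers of Algorithm 1, put

$$d_j=x_j-x_{j+1},\qquad y_j=\nabla L(x_j,\lambda_j)-\nabla L(x_{j+1},\lambda_j).$$

Then $y_j=W_*d_j+O(\delta_j^2)$ and $A_j^Td_j=c(x_j)-c(x_{j+1})+O(\delta_j^2)$. Splitting $d_j$ by means of $I=P_*+R_*A_*^T$ gives

$$R_j^Ty_j=K^TP_kd_j+O(\delta_j^q), \tag{4.4}$$

$$P_jy_j-P_jW_jP_jd_j=KA_j^Td_j+O(\delta_j^2). \tag{4.5}$$

The left sides are known to the method. For small $\delta$, the vectors $P_kd_j/\delta_j$ and $A_j^Td_j/\delta_j^q$ are within $1/(5n)$ of $g_j$ and $g_j'$ respectively.

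If $\mu=m$, the former vectors are a uniformly well conditioned basis of the range of $P_k$. Dividing (4.4) by $\delta_j$ and solving determines $K^TP_k=K^T+O(\delta_k)$ with error $O(\delta_{k-\mu}^{q-1})$. If $\mu=t$, the latter vectors are a uniformly well conditioned basis of $R^t$, and (4.5) determines $K$ with error $O(\delta_{k-\mu}^{2-q})$. Either way, by (4.2), we can compute a matrix

$$K_k=K+O(\delta_{k-\mu}^{1/4}).$$

Now carry out one iteration of Algorithm 2, with $h_k$ replaced by

$$-Z_kM_k^{-1}Z_k^T\big(\nabla f(x_k)-K_kc(x_k)\big)+\delta_{k+1}P_kg_{k+1},$$

and set $x_{k+1}=z_k^p+\delta_{k+1}^qR_kg_{k+1}'$. By (2.1) and (2.2), and since the corrections are $O(\delta_k^2)$,

$$z_k^p-x_*=\delta_{k+1}P_kg_{k+1}+O\big(\delta_k^2+\delta_{k-\mu}^{1/4}\delta_k^q\big).$$

By (4.2), this equals $\delta_{k+1}(g_{k+1}+o(1))$. The second part of the proof of Lemma 2.1 shows that $c(z_k^p)$ is $O(\delta_k^2)$, $O(\delta_k^3)$ or $O(\delta_k^{1+q})$ in the three cases. Each of these is $o(\delta_{k+1}^q)$. The final displacement has length $o(\delta_{k+1})$ and changes $c$ by $\delta_{k+1}^q(g_{k+1}'+o(1))$. This proves (4.3) for $k+1$. ■

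Theorems 4.1 and 4.2 together show that, in Cases I-III,

$$\tau_*(m,t)=\tau+\exp(-\Theta(\mu))\qquad\text{as }\mu\to\infty.$$

We have not found the exact value of $\tau_*(m,t)$ in these cases. Our lower bounds concern the worst case for deterministic methods, with bounds on three derivatives. They leave open what can be gained from randomization, from bounds on higher derivatives, or from sampling the Hessian on a subspace other than the tangent space.
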